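# Double descent of the univariate Christoffel function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The univariate Christoffel function (UCF) of Grivet, Henrion, Lasserre and Travé-Massuyès scores a query point by a polynomial of degree $n$ in its squared distances to $N$ data points. It is designed for data whose dimension $k$ is so large that $N\ll n^k$. There the empirical score is far from the population score, and the existing theory does not apply. We determine the behavior of the empirical score for all degrees $1\ll n\ll N$. It recovers the density when $n^k\ll N$, has a random Poisson limit when $n^k\asymp N$, and recovers the density again, through its logarithm, when $n^k\gg N$. In the last regime we identify the logarithm with an explicit kernel statistic and prove a central limit theorem. On a closed manifold with a $C^2$ density, the score then attains the minimax rate $N^{-2/(k+4)}$. We show that this is impossible in the classical regime $n^k\ll N$, already on the sphere.

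**Key words.** Anomaly detection, Christoffel function, double descent, density estimation, logarithmic potential.

**AMS subject classifications.** 62G07, 62G20, 42C05, 41A17

## 1. Introduction

An unsupervised anomaly detector ranks query points by a score computed from a sample. One expects the ranking to settle, as the sample grows, on an order governed by the density of the data. For the Christoffel function (CF), such guarantees are obtained in two steps. One studies the population CF as its degree $n$ grows, and then shows that the empirical CF is close to it [14, 20]. See [5] for recent refinements of the first step. In dimension $d$ the second step needs $N\ge\binom{n+d}{d}$ points. With fewer points, a nonzero polynomial vanishes on the sample and the empirical CF is zero almost everywhere.

Grivet, Henrion, Lasserre and Travé-Massuyès [12] replace the CF by the UCF, the Christoffel function at zero of the squared distances to the query point. It requires only a Hankel matrix of size $n+1$, and it ranks first in their benchmark. Their analysis concerns the population score. Yet with $n=8$ and $d\ge16$, the number $\binom{n+d}{d}$ exceeds the size of every dataset they use. Reducing the size of the matrix does not reduce the number of samples needed to approach the population score. This leaves open what the UCF measures in the regime for which it was designed.

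The closest earlier results concern polynomials that are bounded on a discrete set. For $n$ proportional to $N$, their growth is governed by the constrained equilibrium problem of Rakhmanov [17] and Dragnev and Saff [10], which Beckermann and Kuijlaars [3] applied to conjugate gradients. For $n=o(N)$, Coppersmith and Rivlin [7] treated equispaced nodes. Adcock, Platte and Shadrin [1] treated deterministic nodes with a Jacobi distribution, and found growth at least $\exp(c(n^k/N)^{1/(k-1)})$ in our notation. For ultraspherical nodes they give an upper bound of the same form with another constant. Xu and Zhang [21] proved a slightly weaker lower bound for random nodes. These are instability theorems. Their upper and lower bounds do not match, so they cannot tell whether the score carries information on the density.

### Contribution

Let $k\ge2$ be the intrinsic dimension of the data. Suppose that a small ball of radius $r$ about the query point has mass $\theta r^k$, and let $R$ be the largest distance from that point to the support. Write $\hat\Lambda_n$ for the empirical UCF and $\kappa=N\theta(R/2n)^k$.

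**A phase diagram for all degrees.** For $n\to\infty$ and $n=o(N)$, Theorem 4.2 gives explicit constants $c_k,c_k'$ such that

$$
\begin{aligned}
\kappa\to\infty:&\qquad N\hat\Lambda_n\sim c_k\,\kappa,\\
\kappa\to\kappa_0\in(0,\infty):&\qquad N\hat\Lambda_n\ \text{converges in law to a nonconstant limit},\\
\kappa\to0:&\qquad \log\frac1{N\hat\Lambda_n}\sim c_k'\,\kappa^{-1/(k-1)}.
\end{aligned}
$$

As the degree increases, the score is therefore consistent, then inconsistent, then consistent again. Both consistent regimes rank points by the same quantity $\theta R^k$. This is an instance of the double descent observed in supervised learning [4].

**What the undersampled score computes.** In the third regime the extremal polynomial we construct vanishes at the nearest neighbors of the query point. Theorem 3.1 shows that $\log\hat\Lambda_n$ is, up to a small remainder, an affine function of a kernel density estimate with kernel $\operatorname{arccosh}(1/\|u\|)$ on the unit ball. The remainder is small enough to give a central limit theorem.

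**The second descent is the deeper one.** For $C^2$ densities on a closed manifold, an explicit increasing function of the score with $n\asymp N^{5/(k+4)}$ has error $N^{-2/(k+4)}$, the minimax rate. When $n^k=o(N)$, no increasing function of the score does better than $N^{-1/(k+2)}$ on the sphere. The best degrees thus lie where the empirical score is exponentially smaller than the population score.

### Structure

Section 2 defines the score and states the assumptions. Section 3 treats the undersampled regime. Section 4 treats the other two regimes and assembles the phase diagram. Section 5 draws the consequences for anomaly detection and density estimation, and Section 6 concludes.

## 2. Background: the univariate Christoffel function

### 2.1. The population and empirical scores

Let $\mu$ be a probability measure with compact support $\Omega\subset\mathbb R^d$, and fix $x\in\mathbb R^d$. Let $\nu_x$ be the pushforward of $\mu$ by $y\mapsto\|y-x\|^2$. Let $y_1,\dots,y_N$ be independent samples from $\mu$, and put $r_i=\|y_i-x\|$ and $R=\max_{y\in\Omega}\|y-x\|$.

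**Definition 2.1** ([12]). The population and empirical UCF are

$$
\Lambda_n^{\nu_x}(0)=\min_q\int q^2\,d\nu_x,\qquad \hat\Lambda_n(x)=\min_q\frac1N\sum_{i=1}^Nq(r_i^2)^2,
$$

where $q$ ranges over real polynomials of degree at most $n$ with $q(0)=1$.

Both are unchanged when all distances are multiplied by a constant. The asymptotics of the population score at such an endpoint are known [8, 11]. Our subject is the empirical score.

Throughout, $N\to\infty$ and $n=n_N\to\infty$. An event holds *w.h.p.* if its probability tends to one. Positive constants $c,C$ do not depend on $N$ and may change from line to line.

### 2.2. Assumptions

Let $w$ be the density of the absolutely continuous part of the law of $r_1$.

**(A)** The law of $r_1$ is absolutely continuous near $0$, and $w(r)\sim k\theta r^{k-1}$ as $r\to0$, for an integer $k\ge2$ and some $\theta>0$. Moreover, $w$ has a positive lower bound on every compact subinterval of $(0,R)$.

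For rates we use a quantitative version, with $0<\beta\le2$.

**(A$_\beta$)** In addition to (A), $w(r)=k\theta r^{k-1}(1+O(r^\beta))$ near $0$, and $w(r)\ge c(R-r)^{(k-1)/\beta-1/2}$ near $R$.

Let $V_k$ denote the volume of the unit ball of $\mathbb R^k$.

**Lemma 2.2.** *(i) Let $\Omega$ be the closure of a bounded connected open set $O\subset\mathbb R^d$, $d\ge2$, and let $\mu$ have a density $f$ that is continuous and positive on $O$. Then (A) holds at every $x\in O$, with $k=d$ and $\theta=V_df(x)$. If $\partial O$ is $C^2$ and $f$ is Lipschitz and bounded away from zero, then (A$_1$) holds.*

*(ii) Let $\Omega$ be a smooth compact connected submanifold without boundary, of dimension $k\ge2$, and let $\mu$ have a positive $C^2$ density $f$ with respect to its volume. Then (A$_2$) holds at every $x\in\Omega$, with $\theta=V_kf(x)$.*

*Proof.* (i) The integral of $f$ over $O\cap\{\|y-x\|=r\}$ is positive and lower semicontinuous for $0<r<R$. It is a lower bound for $w(r)$, with equality for small $r$. If $\partial O$ is $C^2$, an interior tangent ball at a farthest point gives $w(r)\ge c(R-r)^{(d-1)/2}$, and $(d-1)/2\le d-3/2$.

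(ii) The Morse lemma gives smooth coordinates $u$ near $x$ in which $\|y-x\|=\|u\|$. In these coordinates the density is $C^2$ and equals $f(x)$ at $0$. Averaging over spheres removes its linear term, which gives the expansion at $0$.

Next put $\varrho(y)=\|y-x\|$. The coarea formula gives $w(r)=\int_{\{\varrho=r\}}f/|\nabla\varrho|$ for almost every $r$. The isoperimetric inequality on $\Omega$ bounds this below on compact subintervals of $(0,R)$. Near $R$, the set $\{\varrho>r\}$ contains a ball of radius $c\sqrt{R-r}$, so its boundary has area at least $c(R-r)^{(k-1)/2}$. Since $R^2-\varrho^2$ is smooth and nonnegative, $|\nabla\varrho|\le C\sqrt{R-r}$ on that boundary. Hence $w(r)\ge c(R-r)^{k/2-1}$. ∎

### 2.3. The relevant scales

With $W_k=\int_0^{\pi/2}\sin^{k-1}\phi\,d\phi$, define

$$
\kappa=N\theta\Big(\frac R{2n}\Big)^k,\qquad h=\Big(\frac{n}{kW_k\theta RN}\Big)^{1/(k-1)},\qquad m=\frac{nh}R=(2^kkW_k\kappa)^{-1/(k-1)}. \tag{2.1}
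$$

The population score resolves distances of order $R/2n$, and $\kappa$ is asymptotically the expected number of data points that close to $x$. When $\kappa\to0$, the relevant distance becomes $h$, within which there are about $m/(kW_k)$ data points. Note that $m\to\infty$ exactly when $\kappa\to0$, and $h\to0$ exactly when $n=o(N)$.

## 3. The undersampled regime

**Theorem 3.1.** *Assume (A), $\kappa\to0$ and $n=o(N)$. Then*

$$
\log\frac1{N\hat\Lambda_n(x)}=4m-4\sum_{r_i<h}\operatorname{arccosh}\frac h{r_i}+\mathcal R_N, \tag{3.1}
$$

*where $\mathcal R_N=o_P(m)$. Under (A$_\beta$), $\mathcal R_N=O_P(m^{13/28}+mh^\beta)$. Consequently,*

$$
\frac1m\log\frac1{N\hat\Lambda_n(x)}\longrightarrow\frac{4(k-1)}k\quad\text{in probability}. \tag{3.2}
$$

*If (A$_\beta$) holds and $\sqrt m\,h^\beta\to0$, then*

$$
\frac1{\sqrt m}\Big(\log\frac1{N\hat\Lambda_n(x)}-\frac{4(k-1)}km\Big)\Longrightarrow\mathcal N\Big(0,\ \frac{16}{W_k}\int_0^1\operatorname{arccosh}^2(1/u)\,u^{k-1}du\Big). \tag{3.3}
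$$

To bound the score above, we put zeros at the nearest neighbors and distribute the other zeros according to a weighted equilibrium measure. This idea comes from the analysis of conjugate gradients [2, 3]. To bound it below, we show that nearly the same configuration occurs inside the random sample, and we interpolate on it. A fast decreasing polynomial [13] localizes both arguments, so that the errors depend on $m$ rather than $n$.

### 3.1. Estimates on the sample

By scaling, take $R=1$. Put $\rho(r)=Nk\theta r^{k-1}=(n/W_k)(r/h)^{k-1}$, so that

$$
\int_0^t\frac{\rho(v)\,dv}{\sqrt{t^2-v^2}}=n(t/h)^{k-1}. \tag{3.4}
$$

Fix $r_*\in(0,1/2)$ such that $Nw\ge\rho/2$ on $(0,r_*]$. Choose $\varepsilon=\varepsilon_N\to0$ such that

$$
\varepsilon\ge h^2,\qquad\Big|\frac{Nw}\rho-1\Big|\le\varepsilon\ \text{ on }(0,8h],\qquad\inf_{[r_*,1-\varepsilon]}Nw\ge\frac{6n}{W_k\sqrt\varepsilon}. \tag{3.5}
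$$

Under (A), any sequence that tends to zero slowly enough will do. Under (A$_\beta$) we may take $\varepsilon=Ch^\beta$, because $n/N\asymp h^{k-1}$. Set

$$
\delta=\max(\varepsilon,m^{-3/7}),\qquad D=m\delta^{5/4},\qquad s=h(1-K\delta)^{1/(k-1)},
$$

where $K$ is a large constant. Constants written $C_0$ do not depend on $K$. We also write

$$
\mathcal I=\{i:r_i<s\},\qquad\omega(r)=1+(r/s)^{3/4},\qquad H(t)=2nt-2\sum_{r_i<t}\operatorname{arccosh}\frac t{r_i}.
$$

For $0\le r,v<s$, let $p_r=\sqrt{s^2-r^2}$ and

$$
g_0(r,v)=\log\frac{(p_r+p_v)^2}{|r^2-v^2|}=\int_{\max(r,v)}^s\frac{2t\,dt}{\sqrt{(t^2-r^2)(t^2-v^2)}}. \tag{3.6}
$$

The second equality follows by differentiating in $s$. Finally, for $r\ge s$ let $S(r)=\sum_{i\in\mathcal I}p_{r_i}/(r^2-r_i^2)$.

**Lemma 3.2.** *If $K$ is large enough, the following hold w.h.p.*

*(a) $|\mathcal I|\le C_0m$, $\ \min_ir_i\ge s/m$, and $\sum_{i=1}^Ne^{-\omega(r_i)}\le m^2$.*

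*(b) $S(s)\le(1-\delta)n$, and for all $r\ge s$,*

$$
n-S(r)\le\frac{\pi\sqrt{r^2-s^2}}{2r}\rho(s)+(K+2)\delta n.
$$

*(c) $|H(h)-H(s)|\le D$.*

*(d) For every $i\in\mathcal I$, $\ \sum_{j\in\mathcal I\setminus\{i\}}g_0(r_i,r_j)\le2np_{r_i}(1-K\delta/2)+D/2$.*

*Proof.* (a) We have $\mathbb P(r_1\le r)\le C_0r^k$ for all $r$, and $Nh^k\asymp m$. So the number of $r_i<h$ is binomial with mean of order $m$, and $\mathbb P(\min r_i<s/m)\le Cm^{1-k}$. Also

$$
\mathbb E\sum_ie^{-\omega(r_i)}\le Cm. \tag{3.7}
$$

The claims follow from the Chebyshev and Markov inequalities.

(b) For $t\in[s,h]$ and $u\le t$, put $Z_t(u)=\sum_{r_i<u}(t^2-r_i^2)^{-1/2}$. The terms with $r_i>t(1-1/m)$ have total expectation at most $Cn/\sqrt m$. The squares of the other terms have total expectation at most $Cn^2(\log m)/m$. Symmetrization, followed by Doob's inequality with the $r_i$ in increasing order, gives

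$$
\mathbb E\sup_{u\le t}|Z_t(u)-\mathbb EZ_t(u)|\le Cn\sqrt{(\log m)/m}=o(\delta n). \tag{3.8}
$$

The sum $S(r)$ is obtained from $Z_s(s)$ by inserting the weights $(s^2-r_i^2)/(r^2-r_i^2)$. These lie in $[0,1]$ and are nonincreasing in $r_i$. By summation by parts, (3.8) and (3.5), w.h.p.

$$
\sup_{r\ge s}|S(r)-S_0(r)|\le2\delta n,\qquad\text{where }S_0(r)=\int_0^s\frac{p_v\,\rho(v)}{r^2-v^2}\,dv.
$$

Now $S_0(s)=(1-K\delta)n$ by (3.4), and

$$
S_0(s)-S_0(r)=\int_0^s\frac{(r^2-s^2)\rho(v)}{(r^2-v^2)p_v}\,dv\le\frac{\pi\sqrt{r^2-s^2}}{2r}\rho(s).
$$

This proves (b) when $K\ge3$.

(c) We have $H(h)-H(s)=2\int_s^h(n-Z_t(t))\,dt$. By (3.4), (3.5) and (3.8), its absolute value has expectation at most $Cm\delta^2=o(D)$.

(d) By (3.4) and (3.6), $\int_0^sg_0(r,v)\rho(v)\,dv\le2np_r(1-K\delta)$. We also have

$$
\int_0^sg_0(r,v)^2e^{g_0(r,v)/4}\,dv\le C_0p_r. \tag{3.9}
$$

Indeed, $g_0=\log|(1+y)/(1-y)|$ with $y=p_v/p_r$. So the integrand is $G(p_v/p_r)$, where $G\in L^1\cap L^3(0,\infty)$ and $G(y)=O(y^{-2})$ at infinity. Use $p_v$ as the variable of integration. The range $p_v\le s/2$ contributes at most $p_r\|G\|_1$. The remaining range contributes $O(p_r^2/s)$ if $p_r\le s/4$, and $O(s)$ otherwise, by Hölder's inequality. This proves (3.9).

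Condition on $r_i=r<s$, and use $e^{\delta g}-1\le\delta g+\delta^2g^2e^{g/4}$. For large $K$,

$$
\log\mathbb E\exp\Big(\delta\sum_{j\in\mathcal I\setminus\{i\}}g_0(r,r_j)\Big)\le2\delta np_r(1-K\delta)(1+\delta)+C_0\delta^2np_r\le2\delta np_r(1-K\delta/2).
$$

The expected number of indices that violate (d) is therefore at most $Cme^{-\delta D/2}$. This tends to zero because $\delta D\ge m^{1/28}$. ∎

### 3.2. A random equilibrium measure

Let $B\in[1-2\varepsilon,1]$, and let $M$ be a real number with $|M-n|\le\delta n$. Define, for $s<r<B$,

$$
\sigma_B(r)=\frac{2r}{\pi\sqrt{(r^2-s^2)(B^2-r^2)}}\Big[M-\sum_{i\in\mathcal I}\frac{p_{r_i}\sqrt{B^2-r_i^2}}{r^2-r_i^2}\Big], \tag{3.10}
$$

and put $\sigma_B=0$ elsewhere. With $L(r,t)=\log|1-r^2/t^2|$, let

$$
A_B(r)=\sum_{i\in\mathcal I,\ r_i\ne r}L(r,r_i)+\int L(r,t)\sigma_B(t)\,dt.
$$

**Lemma 3.3.** *Let $K$ be large enough. On the event of Lemma 3.2, the following hold uniformly in $B$ and $M$. The density $\sigma_B$ has mass $M-|\mathcal I|$, and*

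$$
0\le\sigma_B(r)\le\frac{\rho(s)}{\sqrt{B^2-r^2}}\Big(1+\frac{C\delta r}{\sqrt{r^2-s^2}}\Big),\qquad s<r<B. \tag{3.11}
$$

*On $[s,B]$ the function $A_B$ equals a constant $-u_B$, where*

$$
u_B=H(h)+O(D+m\varepsilon+h|M-n|). \tag{3.12}
$$

*Moreover, $A_B(r)\ge-u_B-D$ for all $r\in[s,1]\cup\{r_i:i\in\mathcal I\}$.*

*Proof.* The bracket in (3.10) lies between $M-S(s)$ and $M-(1-C\varepsilon)S(r)$. So (3.11) follows from Lemma 3.2(b) and $\rho(s)\asymp n$.

We use the standard formulas of potential theory for an interval [18]. Let $g$ be the Green function of the complement of $[s^2,B^2]$, extended by zero on that interval. In the variable $r^2$, (3.10) is $M$ times the equilibrium measure of the interval, minus the balayages onto it of the unit masses at $r_i^2$, $i\in\mathcal I$. This gives the mass. It also gives, for $r\notin\{r_i:i\in\mathcal I\}$,

$$
A_B(r)=U(r)-U(0),\qquad U(r)=Mg(r^2,\infty)-\sum_{i\in\mathcal I}g(r^2,r_i^2).
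$$

Thus $A_B=-u_B$ on $[s,B]$, with $u_B=U(0)$. On $[B,1]$ the function $A_B$ increases, because $\sigma_B\ge0$.

For $r,v<s$, and with $\ell=B^2-s^2=1-O(\varepsilon)$,

$$
g(r^2,\infty)=2\operatorname{arcsinh}\frac{p_r}{\sqrt\ell},\qquad g(r^2,v^2)=\log\frac{\big(p_r\sqrt{1+p_v^2/\ell}+p_v\sqrt{1+p_r^2/\ell}\big)^2}{|r^2-v^2|}.
$$

Hence $0\le g(r^2,v^2)-g_0(r,v)\le p_rp_v/\ell\le2hp_r$. Since $h|\mathcal I|\le C_0n\varepsilon$, we obtain

$$
\Big|U(r)-2Mp_r+\sum_{i\in\mathcal I}g_0(r,r_i)\Big|\le C_0\varepsilon np_r,\qquad 0\le r<s. \tag{3.13}
$$

At $r=0$ we have $g_0(0,v)=2\operatorname{arccosh}(s/v)$, so (3.12) follows from Lemma 3.2(c).

Finally, let $r\to r_i$ with $i\in\mathcal I$. Then $g_0(r,r_i)+L(r,r_i)$ tends to $\log(4p_{r_i}^2/r_i^2)\le\log(4m^2)$. By (3.13),

$$
A_B(r_i)+u_B\ge2np_{r_i}(1-C_0\delta)-\sum_{j\in\mathcal I\setminus\{i\}}g_0(r_i,r_j)-\log(4m^2).
$$

For $K\ge2C_0$, Lemma 3.2(d) shows that this is at least $-D$. ∎

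### 3.3. From the measure to nodes

The constant $K$ is now fixed. Let $\bar\sigma$ and $\bar u$ be the averages of $\sigma_B$ and $u_B$ over $B\in[1-2\varepsilon,1-\varepsilon]$. Averaging removes the singularity at the far endpoint, where the data are sparse.

**Lemma 3.4.** *There is a constant $C_1$, independent of $M$, such that w.h.p. the following hold.*

*(a) There is a set $\mathcal T\subset(0,1]$ containing all $r_i<s$, with $|\mathcal T|\le M$, such that*

$$
\sum_{t\in\mathcal T}L(r,t)\le-u_1+C_1D\,\omega(r)\qquad\text{for all }r\in[s,1].
$$

*(b) There is a set $\mathcal T\subset\{r_1,\dots,r_N\}$, with $|\mathcal T|\ge M-C_1n\delta^{4/3}$, such that*

$$
\sum_{t\in\mathcal T\setminus\{r\}}L(r,t)\ge-\bar u-C_1D\,\omega(r)\qquad\text{for all }r\in\mathcal T.
$$

*Proof.* *Step 1: a deterministic comparison.* Put $\Delta=m\delta^{4/3}\ge m^{3/7}$. Suppose that a finite set $\mathcal T'\subset(s,1]$ and a density $\sigma$ on $[s,1]$ satisfy

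$$
\Big|\#(\mathcal T'\cap(s,t])-\int_s^t\sigma\Big|\le C\Delta\sqrt{t/s},\qquad s\le t\le1. \tag{3.14}
$$

For $r\in(0,1]$, set $\xi=\delta^4(1+r/s)^{-2}$ and $\varphi_r(t)=\max(L(r,t),\log\xi)$. On $s\le t\le2r$, this function has at most two monotone pieces and $|\varphi_r|\le\log(1/\xi)$. For $t\ge2r$ it satisfies $|\varphi_r|+t|\varphi_r'|\le Cr^2/t^2$. Integration by parts gives

$$
\Big|\sum_{t\in\mathcal T'}\varphi_r(t)-\int\varphi_r\sigma\Big|\le C\Delta\sqrt{1+r/s}\,\log(1/\xi)\le CD\,\omega(r). \tag{3.15}
$$

To control the truncation, call a density *tame* if, in the variable $t^2$, it is at most $Cn$ times an average of equilibrium measures of intervals $[s^2,B^2]$. Both $\sigma_1$ and $\bar\sigma$ are tame. Each of these equilibrium measures gives mass at most $C\sqrt a$ to an interval of length $a$. So, for $y\le1/2$, a tame density gives mass at most $Cnr\sqrt y$ to $\{t:|1-r^2/t^2|\le y\}$. Summing over $y=2^{-j}\xi$, we get for tame $\sigma$

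$$
\int\big(e^{(\varphi_r(t)-L(r,t))/4}-1\big)\sigma(t)\,dt\le Cnr\sqrt\xi\le CD. \tag{3.16}
$$

*Step 2: proof of (a).* Let $\mathcal T'$ consist of the first points at which $\int_s^t\sigma_1$ reaches $1,2,\dots$, and let $\mathcal T=\mathcal T'\cup\{r_i:i\in\mathcal I\}$. Then (3.14) holds. The claim follows from $L\le\varphi_r$, (3.15), (3.16) and Lemma 3.3.

*Step 3: thinning the sample.* Let $\chi(r)$ be the average of $(B^2-r^2)^{-1/2}\mathbf 1_{r<B}$ over $B\in[1-2\varepsilon,1-\varepsilon]$. Put $\eta=\delta^{2/3}$ and

$$
\tilde\rho(r)=(1-\eta)\rho(s)\min(r/s,2)\,\chi(r),\qquad s<r\le1.
$$

This density is tame. We check that $\tilde\rho\le Nw$.

- On $[s,8s]$, we have $\chi\le1+C\varepsilon$ and $Nw\ge(1-\varepsilon)\rho(s)r/s$, while $\varepsilon=o(\eta)$.
- On $[8s,r_*]$, we have $\chi\le2$ and $Nw\ge4\rho(s)$.
- On $[r_*,1-\varepsilon]$, use $\chi\le3/\sqrt\varepsilon$ and (3.5). Beyond $1-\varepsilon$, $\chi=0$.

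Mark each $r_i>s$ independently with probability $\tilde\rho(r_i)/(Nw(r_i))$, and with probability zero on the singular part of the law. The marked points have intensity $\tilde\rho$ and are almost surely distinct.

By (3.11), the difference $\bar\sigma-(1-\eta)\tilde\rho$ is nonpositive for $r\ge2s$. At $r=s(1+y)$ with $0<y<1$, it is at most $Cn(C\delta y^{-1/2}+4\eta-y)_+$, which vanishes for $y\ge C\eta$. Therefore

$$
\int\big(\bar\sigma-(1-\eta)\tilde\rho\big)_+\le Cm(\delta\sqrt\eta+\eta^2)\le C\Delta. \tag{3.17}
$$

*Step 4: selecting the nodes.* Let $\tilde N(J)$ count the marked points in an interval $J$. Applying Markov's inequality to $e^{-\eta\tilde N(J)}$ gives

$$
\mathbb P\Big(\tilde N(J)\le(1-\eta)\int_J\tilde\rho-y\Big)\le e^{-\eta y}.
$$

Define $t_j$ by $\int_s^{t_j}\tilde\rho=j$, and note that $j\le Cnt_j$. Apply the bound to all intervals $(t_i,t_j]$, with $y=4\eta^{-1}\log(m+j)$. The total failure probability is at most $\sum_jj(m+j)^{-4}\to0$. Since $\eta^{-1}\le m^{2/7}$, we have $y\le C\Delta\sqrt{t_j/s}$. Rounding endpoints to the grid and using (3.17), we find that w.h.p.

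$$
\tilde N((a,t])\ge\int_a^t\bar\sigma-C\Delta\sqrt{t/s}\qquad\text{for all }s\le a<t\le1. \tag{3.18}
$$

Scan the marked points in increasing order. Accept a point $t$ if the number accepted so far, including $t$, would not exceed $\int_s^t\bar\sigma$. Let $\mathcal T'$ be the accepted set. Its counting function never exceeds $\int_s^t\bar\sigma$.

Given $t$, let $a$ be the last rejected point in $(s,t]$, or $a=s$ if there is none. More than $\int_s^a\bar\sigma-1$ points are accepted up to $a$, and all marked points in $(a,t]$ are accepted. So (3.18) implies (3.14) for $\bar\sigma$. Put $\mathcal T=\mathcal T'\cup\{r_i:i\in\mathcal I\}$. Then $|\mathcal T|\ge M-C\Delta/\sqrt s\ge M-Cn\delta^{4/3}$.

*Step 5: close pairs.* Let $Y_i$ be the sum of $\varphi_{r_i}(r_j)-L(r_i,r_j)\ge0$ over all marked $r_j$ with $j\ne i$. By independence and (3.16) for $\tilde\rho$, we have $\mathbb E(e^{Y_i/4}\mid r_i)\le e^{CD}$. Hence

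$$
\mathbb P\big(Y_i>4(C+1)D+4\omega(r_i)\mid r_i\big)\le e^{-D-\omega(r_i)}.
$$

By (3.7) and a union bound, w.h.p. $Y_i\le CD\,\omega(r_i)$ for all $i$. For $r\in\mathcal T$, this bound, (3.15) and $\varphi_r\ge L(r,\cdot)$ give

$$
\sum_{t\in\mathcal T'\setminus\{r\}}L(r,t)\ge\int L(r,t)\bar\sigma(t)\,dt-CD\,\omega(r).
$$

Add the terms indexed by $\mathcal I$, and average the last assertion of Lemma 3.3 over $B$. This proves (b). ∎

### 3.4. Proof of Theorem 3.1

*A fast decreasing polynomial.* The function $\sin((2l+1)\arcsin r)/((2l+1)r)$ is a polynomial of degree $l$ in $r^2$. It equals $1$ at $0$, and its modulus on $[0,1]$ is at most $\min(1,1/((2l+1)r))$. Multiply these polynomials for $l=\lfloor j^{-4/3}/s\rfloor$, $j\ge1$. The product has degree at most $4/s$. Every factor with $j\le(r/(es))^{3/4}$ has modulus at most $1/e$, so the product has modulus at most $\exp(1-(r/(es))^{3/4})$.

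Raising the product to the power $\lceil e(C_1D+1)\rceil$ gives a polynomial $\Phi$ with

$$
\Phi(0)=1,\qquad\deg\Phi\le Cn\delta^{5/4},\qquad|\Phi(r^2)|\le e^{CD-(C_1D+1)\omega(r)}\quad(0\le r\le1). \tag{3.19}
$$

*Upper bound on the score.* Apply Lemma 3.4(a) with $M=n-\deg\Phi$, and take $q(z)=\Phi(z)\prod_{t\in\mathcal T}(1-z/t^2)$. This polynomial is admissible and vanishes at $r_i^2$ for $i\in\mathcal I$. At the other sample points, $|q(r_i^2)|\le e^{-u_1+CD-\omega(r_i)}$. By Lemma 3.2(a),

$$
N\hat\Lambda_n(x)\le m^2e^{-2u_1+CD}.
$$

*Lower bound on the score.* Apply Lemma 3.4(b) with $M=n+\deg\Phi+1+C_1n\delta^{4/3}$. If $q$ is admissible, then $\deg(q\Phi)<|\mathcal T|$. Lagrange interpolation, evaluated at zero, gives

$$
1=\sum_{r\in\mathcal T}\frac{q(r^2)\Phi(r^2)}{\prod_{t\in\mathcal T\setminus\{r\}}(1-r^2/t^2)}\le m^2e^{\bar u+CD}\max_i|q(r_i^2)|.
$$

Hence $N\hat\Lambda_n(x)\ge m^{-4}e^{-2\bar u-CD}$.

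Both choices of $M$ satisfy $|M-n|\le Cn\delta^{5/4}\le\delta n$, and so $h|M-n|\le CD$. By (3.12), w.h.p.

$$
\log\frac1{N\hat\Lambda_n(x)}=2H(h)+O(D+m\varepsilon)=2H(h)+O(m^{13/28}+m\varepsilon).
$$

This is (3.1), with both bounds on the remainder.

The sum in (3.1) consists of independent terms. Their $j$-th moments add up to

$$
(1+O(\varepsilon))\frac m{W_k}\int_0^1\operatorname{arccosh}^j(1/u)\,u^{k-1}du,\qquad j=1,2,3.
$$

For $j=1$ this is $(1+O(\varepsilon))m/k$, by integration by parts. Since $m=o(N)$, Chebyshev's inequality gives (3.2), and Lyapunov's theorem gives (3.3). ∎

## 4. The phase diagram

### 4.1. The Christoffel function of a Poisson process

Let $\mathcal H_\tau$ be the space of even entire functions $F$ of exponential type at most $\tau$, real on $\mathbb R$, with

$$
\|F\|^2=\int_0^\infty F(t)^2\,kt^{k-1}dt<\infty.
$$

By the Paley–Wiener theorem, these are the profiles of the real radial functions in $L^2(\mathbb R^k)$ whose Fourier transform is supported in the ball of radius $\tau$. The Plancherel and Cauchy–Schwarz relations give

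$$
c_k:=\min\{\|F\|^2:F\in\mathcal H_1,\ F(0)=1\}=(2\pi)^k/V_k^2.
$$

Let $\Pi_\kappa$ be the Poisson process on $(0,\infty)$ with mean count $\kappa t^k$ on $(0,t]$, and define

$$
\mathcal L_\kappa=\inf\Big\{\sum_{t\in\Pi_\kappa}F(t)^2:F\in\mathcal H_1,\ F(0)=1\Big\}.
$$

By dilation, the same infimum over $\mathcal H_\tau$ has the law of $\mathcal L_{\kappa\tau^{-k}}$.

**Lemma 4.1.** *(a) Almost surely, $(\sum_{t\in\Pi_\kappa}F(t)^2)^{1/2}$ is an equivalent norm on $\mathcal H_2$. In particular, $0<\mathcal L_\kappa<\infty$.*

*(b) $\mathcal L_\kappa/\kappa\to c_k$ in probability as $\kappa\to\infty$.*

*(c) The law of $\mathcal L_\kappa$ is weakly continuous in $\kappa$, and $\mathbb P(\mathcal L_\kappa<a)>0$ for every $a>0$.*

*Proof.* Fix a small $\eta>0$. Let $J_j=[j\eta,(j+1)\eta)$ and $v_j=\int_{J_j}kt^{k-1}dt\ge\eta^k(j+1)$. For $F\in\mathcal H_2$, the function $G(\xi)=F(\|\xi\|)$ satisfies $G=G*\phi$ for a fixed Schwartz function $\phi$ on $\mathbb R^k$. Put $\phi^*(\xi)=\sup_{\|v\|\le1}\|\nabla\phi(\xi+v)\|$, which is integrable. Whenever $\|\xi\|\in J_j$, the oscillation of $F$ on $J_j$ is at most $\eta(|G|*\phi^*)(\xi)$. Young's inequality gives

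$$
(1-C\eta)\|F\|^2\le\sum_jv_j\inf_{J_j}F^2\le\sum_jv_j\sup_{J_j}F^2\le(1+C\eta)\|F\|^2. \tag{4.1}
$$

The count of $\Pi_\kappa$ in $J_j$ differs from $\kappa v_j$ by more than $\eta\kappa v_j$ with probability at most $2e^{-\eta^2\kappa v_j/3}$. These probabilities are summable, and their sum tends to zero as $\kappa\to\infty$. With (4.1), this proves (b).

For fixed $\kappa$, only finitely many cells are exceptional. This gives the upper bound in (a), and also

$$
\|F\|^2\le C\sum_{t\in\Pi_\kappa}F(t)^2+C\sup_{[0,T]}F^2 \tag{4.2}
$$

with random finite $C,T$. If the lower bound in (a) failed, there would be $F_j$ with $\|F_j\|=1$ and $\sum_{\Pi_\kappa}F_j^2\to0$. A subsequence converges locally uniformly to some $F\in\mathcal H_2$, which is nonzero by (4.2) and vanishes on $\Pi_\kappa$. But a nonzero function of exponential type has $O(t)$ zeros in $[0,t]$, while $\Pi_\kappa$ has about $\kappa t^k$ points there. Since $k\ge2$, this is a contradiction.

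For (c), the Fourier description shows that $\mathcal H_1=\bigcap_{\tau>1}\mathcal H_\tau$ and that $\bigcup_{\tau<1}\mathcal H_\tau$ is dense in $\mathcal H_1$. By (a), the infimum over $\mathcal H_\tau$ is almost surely continuous at $\tau=1$. This gives continuity in law.

Finally, fix $F\in\mathcal H_1$ with $F(0)=1$. For large $T$, its sum of squares over $\Pi_\kappa\cap(T,\infty)$ is less than $a$ with positive probability. Independently, $\Pi_\kappa$ misses $(0,T]$ with positive probability. ∎

### 4.2. The three regimes

**Theorem 4.2.** *Assume (A), $n\to\infty$ and $n=o(N)$.*

*(i) If $\kappa\to\infty$, then $N\hat\Lambda_n(x)/\kappa\to(2\pi)^k/V_k^2$ in probability.*

*(ii) If $\kappa\to\kappa_0\in(0,\infty)$, then $N\hat\Lambda_n(x)$ converges in law to $\mathcal L_{\kappa_0}$, which is not constant.*

*(iii) If $\kappa\to0$, then in probability*

$$
\kappa^{1/(k-1)}\log\frac1{N\hat\Lambda_n(x)}\longrightarrow\frac{2(k-1)}k\,(2kW_k)^{-1/(k-1)}.
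$$

*Proof.* Part (iii) is (3.2) combined with (2.1). For (i) and (ii) we adapt the classical localization of Christoffel functions [16] to the sample. Take $R=1$, and let $\bar\kappa=\kappa$ in case (i) and $\bar\kappa=\kappa_0$ in case (ii). Then $N\asymp\bar\kappa n^k$.

Put $t_i=2n\arcsin r_i\in[0,\pi n]$. The substitution $P(t)=q(\sin^2(t/2n))$ identifies polynomials of degree at most $n$ with linear combinations of $\cos(jt/n)$, $0\le j\le n$, and $q(r_i^2)=P(t_i)$.

Fix $\alpha\in(0,1)$. For a small $\eta>0$ and large $N$, the intensity of the $t_i$ on $[0,\eta n]$ lies between $(1\pm\alpha/4)\bar\kappa kt^{k-1}$. W.h.p. the sample lies between two samples whose sizes are Poisson with means $(1\pm\alpha/4)N$. By thinning and superposition, we can couple it with copies $\Pi^\pm$ of $\Pi_{(1\pm\alpha)\bar\kappa}$ so that w.h.p.

$$
\Pi^-\cap[0,\eta n]\subset\{t_i\}\cap[0,\eta n]\subset\Pi^+. \tag{4.3}
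$$

*Upper bound.* Let $F\in\mathcal H_1$ be a Schwartz function with $F(0)=1$. By Poisson summation, $P(t)=\sum_{j\in\mathbb Z}F(t+2\pi nj)$ is a cosine polynomial of the above form. We have $P=F+O(n^{-k})$ on $[0,\pi n]$, and $F=O(n^{-k})$ on $[\eta n,\infty)$. Testing with $P/P(0)$ gives

$$
\sqrt{N\hat\Lambda_n(x)}\le(1+o(1))\Big(\sum_{t\in\Pi^+}F(t)^2\Big)^{1/2}+o(\sqrt{\bar\kappa}). \tag{4.4}
$$

Such functions are dense in $\{F\in\mathcal H_1:F(0)=1\}$. In case (i), choose $F$ with $\|F\|^2\le(1+\alpha)c_k$ and apply the law of large numbers. In case (ii), Lemma 4.1(a) lets us choose $F$ from a countable dense family so that it attains the infimum for $\Pi^+$ within a factor $1+\alpha$. The law of this $F$ does not depend on $N$, so the errors in (4.4) tend to zero in probability. In both cases $N\hat\Lambda_n(x)$ is at most $1+\alpha+o_P(1)$ times a copy of $\mathcal L_{(1+\alpha)\bar\kappa}$.

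*Lower bound.* Put $l=\lfloor\alpha\eta n/e\rfloor$. The Remez inequality [6] states that a polynomial of degree $n$ bounded by $1$ on $[0,1]$, outside a set of measure $y\le1/2$, is bounded by $e^{Cn\sqrt y}$ on $[0,1]$. So for every nonzero $q$ of degree at most $n$, the set

$$
\{z\in[0,1]:q(z)^2>e^{-l/2}\sup\nolimits_{[0,1]}q^2\}
$$

has Lebesgue measure at least $c$. By (A), its $\nu_x$-measure is at least some $c'>0$.

This set is a union of at most $n+1$ intervals. By the Vapnik–Chervonenkis inequality [9], the empirical and true measures of all such unions differ uniformly by $O_P(\sqrt{n/N})$. So w.h.p. the set has empirical measure at least $c'/2$, for all $q$ at once. In particular, the minimizer $P$ satisfies $\sup P^2\le Ce^{l/2}\hat\Lambda_n(x)$.

Let $\psi(t)=(\sin(\alpha t/l)/(\alpha t/l))^l$. Then $|\psi(t)|\le\min(1,(\eta n/(et))^l)$ for $t>0$, and $P\psi\in\mathcal H_{1+\alpha}$. The sum of $\psi^2$ over $\Pi^-\cap(\eta n,\infty)$ has mean at most $CNe^{-2l}$, so it is at most $Ne^{-l}$ w.h.p. By (4.3),

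$$
\sum_{t\in\Pi^-}(P\psi)(t)^2\le(1+Ce^{-l/2})\,N\hat\Lambda_n(x).
$$

Thus $N\hat\Lambda_n(x)$ is w.h.p. at least $1-o(1)$ times a copy of $\mathcal L_{(1-\alpha)(1+\alpha)^{-k}\bar\kappa}$. Let $\alpha\to0$ and apply Lemma 4.1. The limit in (ii) is not constant, since it is positive and takes arbitrarily small values. ∎

## 5. Consequences for anomaly detection and density estimation

### 5.1. The ranking of query points

**Corollary 5.1.** *Let $n\to\infty$ and $n=o(N)$, and let $x$ satisfy (A).*

*(a) If $x'\notin\Omega$, then $\hat\Lambda_n(x')\le e^{-cn}$, whereas $\log(1/\hat\Lambda_n(x))=o_P(n)$.*

*(b) Let $x'$ satisfy (A) with parameters $k,\theta',R'$, where $\theta'R'^k<\theta R^k$. There are deterministic thresholds $\gamma_N$ with $\hat\Lambda_n(x')<\gamma_N<\hat\Lambda_n(x)$ w.h.p. if and only if $|\log(n^k/N)|\to\infty$.*

*Proof.* (a) At $x'$, use the polynomial $(1-z/R'^2)^n$ as in [12], where $R'$ is the largest distance from $x'$ to $\Omega$. At $x$, pass to a subsequence lying in one regime of Theorem 4.2. In regimes (i) and (ii), $\log(1/\hat\Lambda_n)=O_P(\log n)$. In regime (iii) it is $\log N+O_P(m)$, with $N=o(n^k)$ and $m=o(n)$.

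(b) Sufficiency follows from Theorem 4.2(i) and (iii). Conversely, suppose that $n^k/N$ has a finite positive limit along a subsequence, and apply Theorem 4.2(ii) and Lemma 4.1. If $N\gamma_N\to0$ along a further subsequence, both scores exceed $\gamma_N$ w.h.p. Otherwise, $\hat\Lambda_n(x)<\gamma_N$ with probability bounded away from zero. ∎

Thus the support dichotomy of [12] holds for the empirical score at all degrees $n=o(N)$. Inside the support, the score ranks points by $f(x)R^k$. To rank them by density one must remove the factor $R^k$, which the next estimator does.

### 5.2. Approximation of the density

Inverting (3.2) suggests the estimator

$$
\hat\theta=\frac{(n/R)^k}{kW_kN}\left(\frac{4(k-1)}{k\log(1/(N\hat\Lambda_n(x)))}\right)^{k-1}, \tag{5.1}
$$

with $\hat\theta=\infty$ if $N\hat\Lambda_n(x)\ge1$. It is a nondecreasing function of the score. In the settings of Lemma 2.2, $\hat\theta/V_k$ estimates $f(x)$.

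**Corollary 5.2.** *Let $N^{1/k}\ll n\ll N$. Under (A), $\hat\theta\to\theta$ in probability. Under (A$_\beta$), $\hat\theta/\theta-1=O_P(m^{-1/2}+h^\beta)$. In particular,*

$$
n\asymp N^{(2\beta+1)/(2\beta+k)}\quad\text{gives}\quad\hat\theta-\theta=O_P\big(N^{-\beta/(2\beta+k)}\big).
$$

*The same holds if $R$ is replaced by $\max_ir_i$ in (5.1).*

*Proof.* By (2.1), $\hat\theta/\theta$ is the $(k-1)$-th power of the ratio of $4(k-1)m/k$ to $\log(1/(N\hat\Lambda_n(x)))$. Section 3.4 shows that this ratio is $1+O_P(m^{-1/2}+\varepsilon)$. The stated degree gives $h\asymp N^{-1/(2\beta+k)}$ and $m\asymp Nh^k$.

For the last claim, take $R=1$. By (3.5), the expected number of distances in $[1-2\varepsilon,1-\varepsilon]$ is at least $cn\sqrt\varepsilon\ge cm$. So $\max_ir_i\ge1-2\varepsilon$ w.h.p. ∎

The rate $N^{-\beta/(2\beta+k)}$ is the minimax rate for estimating a $\beta$-smooth density of $k$ variables at a point [19]. The estimates of Section 3 depend only on $k,\theta,R$ and the bounds in the assumptions, so they are uniform over families in which these are controlled. The ambient dimension plays no role.

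### 5.3. Example: the sphere

We now show that oversampled degrees cannot achieve this rate. Let $\Omega=S^k$, fix $x\in S^k$, and write $z=\|y-x\|^2\in[0,4]$. Consider the densities, with respect to the uniform probability,

$$
f_{a,b}=1+a(1-z/2)+bz(z-z_*),\qquad z_*=2+\frac2{k+1},\qquad0\le a,b\le\frac1{10}.
$$

They integrate to one, because the uniform means of $z$ and $z^2$ are $2$ and $2z_*$. They are uniformly smooth and bounded away from zero, and $f_{a,b}(x)=1+a$. By Corollary 5.2, the degree $n\asymp N^{5/(k+4)}$ estimates this value at the rate $N^{-2/(k+4)}$, uniformly in $a,b$.

**Theorem 5.3.** *There is $c>0$, depending only on $k$, with the following property. If $n\to\infty$ and $n^k=o(N)$, then for all large $N$ and every nondecreasing function $\Psi_N$,*

$$
\sup_{a,b}\ \mathbb P_{f_{a,b}}\Big(\big|\Psi_N(\hat\Lambda_n(x))-f_{a,b}(x)\big|\ge cN^{-1/(k+2)}\Big)\ge c.
$$

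*Proof.* Let $\nu$ be the law of $z$ under the uniform measure, and let $T_j$ be its orthonormal polynomials. These are Gegenbauer polynomials. They satisfy $|T_j(z)|\le|T_j(0)|$ on $[0,4]$, and $T_j(0)^2$ is the dimension of the space of spherical harmonics of degree $j$. Let $\Lambda=\Lambda_n^\nu(0)\asymp n^{-k}$, and let $q=\Lambda\sum_{j\le n}T_j(0)T_j$ be the minimizer, so that $|q|\le1$. Put

$$
\lambda=N\Lambda\to\infty,\qquad X=\frac1\lambda\sum_iq(r_i^2)^2.
$$

We always have $\hat\Lambda_n/\Lambda\le X$.

*The uniform density.* Here $\mathbb EX=1$. Markov's polynomial inequality gives $q\ge1/2$ on $[0,n^{-2}]$. Hence $\int q^4d\nu\asymp\Lambda$ and $\operatorname{Var}X\asymp1/\lambda$. The summands of $X$ are at most $1/\lambda$, so $X$ is asymptotically normal.

Let $e_1,\dots,e_n$ be a $\nu$-orthonormal basis of the polynomials of degree at most $n$ that vanish at $0$. They are orthogonal to $q$. Let $\hat G$ be their empirical Gram matrix, and let $v$ be the vector of their empirical inner products with $q$. Then

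$$
\hat\Lambda_n=\Lambda X-v^T\hat G^{-1}v,\qquad\mathbb E\|v\|^2=\frac1N\int q^2\sum_je_j^2\,d\nu\le\frac1N,
$$

because $\sum_je_j^2\le\sum_{j\le n}T_j^2\le1/\Lambda$.

We claim that $\hat G\succeq cI$ w.h.p. Write $z=4\sin^2(\phi/2)$ and divide $0\le\phi\le\pi$ into $Qn$ equal cells $J_j$. For a large fixed integer $Q$, the Marcinkiewicz inequality for doubling weights [15] gives

$$
\sum_j\nu(J_j)\min_{J_j}p^2\ge c\int p^2d\nu\qquad\text{whenever }\deg p\le n.
$$

The expected count in $J_j$ is at least $c\lambda\min(j,Qn+1-j)^{k-1}$. By Chernoff's bound, w.h.p. every cell contains at least half its expected count. This proves the claim.

Therefore $\hat\Lambda_n/\Lambda=X-O_P(1/\lambda)$. For each fixed $C_2$ there is $c_2>0$ such that, for large $N$,

$$
\mathbb P_{f_{0,0}}\big(\hat\Lambda_n/\Lambda\ge1+C_2\lambda^{-1/2}\big)\ge c_2. \tag{5.2}
$$

*A perturbed density.* Let $\alpha_n\to1$ be the off-diagonal recurrence coefficients of $\nu$. The Christoffel–Darboux formula gives

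$$
\frac1\Lambda\int zq^2\,d\nu=\alpha_n\Lambda\,|T_n(0)T_{n+1}(0)|\sim\frac kn.
$$

Also, $q$ is the orthogonal polynomial of degree $n$ for the Jacobi measure $z\,d\nu$. The ratio $\int z^2q^2d\nu/\int zq^2d\nu$ is a diagonal recurrence coefficient of that measure, so it tends to $2<z_*$. Under $f_{a,1/10}$ it follows that

$$
\mathbb EX\le1+a-c_1/n,\qquad\operatorname{Var}X\le C/\lambda,
$$

for some $c_1>0$. Take $a=c_1/n+\lambda^{-1/2}$. By Chebyshev's inequality, for a large constant $C_2$,

$$
\mathbb P_{f_{a,1/10}}\big(\hat\Lambda_n/\Lambda\le1+C_2\lambda^{-1/2}\big)\ge1/2. \tag{5.3}
$$

Consider the value of $\Psi_N$ at $\Lambda(1+C_2\lambda^{-1/2})$. If it is at least $1+a/2$, then (5.2) gives an error of at least $a/2$ under $f_{0,0}$. Otherwise, (5.3) gives such an error under $f_{a,1/10}$. Finally, $a\ge c(n^{-1}+\sqrt{n^k/N})\ge cN^{-1/(k+2)}$. ∎

## 6. Conclusion

The empirical UCF does not need to approximate its population counterpart in order to work. Among the degrees $1\ll n\ll N$, it separates points of different $\theta R^k$ everywhere except in the window $n^k\asymp N$. Beyond that window its logarithm behaves as a kernel density estimate and attains the minimax rate. For smooth densities on the sphere, no single degree below the window does so.

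The results are asymptotic and pointwise in the query point, and they keep the intrinsic dimension fixed. They also require the distances to fill an interval, which can fail for well separated clusters. It remains open to treat such clusters and to let the intrinsic dimension grow with the sample size.
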